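# The Price of Coupling Momentum and Adaptivity on Overparametrized Problems with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam averages gradients before normalizing them, and LaProp reverses the order. We prove that this difference can change the exponent of the convergence rate even after both methods are tuned. We consider smooth convex losses that depend on a few directions spread over many coordinates, with dimension at least a fixed polynomial in the number of steps $T$ and the inverse noise level $1/\rho$. The noise entries are i.i.d., with a smooth symmetric unimodal density and a finite logarithmic moment.

For every fixed adaptivity parameter, LaProp with suitable schedules has error $O(T^{-2}+\rho T^{-1/2})$ on such quadratics, and its Nesterov form has this error on all such losses. In contrast, take any method that multiplies a momentum of raw gradients by a diagonal preconditioner computed from gradient magnitudes. Under Student noise of tail index $\alpha\in[1,2)$, there is a rank-one quadratic on which, with probability $\Omega(1/\log T)$, its loss either blows up or ends above $(\rho^\alpha/T)^{2/(\alpha+2)}$, up to logarithms. Restarted Adam attains this exponent. For Cauchy noise with $\rho=T^{-3/2}$, the rates are $T^{-2}$ and $T^{-5/3}$.

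## 1 Introduction

Momentum speeds up optimization by remembering many gradients. Adaptivity limits the influence of any single gradient. Ziyin, Wang and Ueda [1] argued that Adam [2] couples these mechanisms unnecessarily, since one abnormally large gradient rescales all the accumulated momentum. They proposed LaProp to remove the coupling, observed gains on noisy tasks, and left its true advantage for further study.

Later work compares the two orders through the variance of one update and the response to a spike, at given hyperparameters [3]. Such comparisons leave open whether retuning Adam, or changing its preconditioner, closes the gap. Indeed, language-model experiments with a fixed momentum window find no gap that grows with training length [4].

We show that, in an overparametrized setting with heavy-tailed noise, the gap survives both. Our contributions are: (1) a proof that LaProp attains the accelerated finite-variance rate there, although the noise may have no mean; (2) a polynomially worse lower bound for Adam-style methods that avoid blow-up, covering arbitrary momentum schedules, learning rates and magnitude-based preconditioners; (3) an upper bound for Adam that matches up to logarithms. To our knowledge, this is the first polynomial advantage of LaProp over optimally tuned Adam.

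Section 2 defines the problems and the two families of optimizers. Section 3 explains the trade-off informally, and section 4 states the results. The proofs are in the appendix.

## 2 Conceptual Framework

### 2.1 Gradient Descent on Overparametrized Problems

We minimize
$$\ell(\theta)=F(V^\top\theta),\qquad \theta\in\mathbb R^d,$$
where $V\in\mathbb R^{d\times r}$ has orthonormal columns. The function $F$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|V^\top\theta_1-x^*\|\le R$. We call $r$ the *rank*. The *coherence* is $\delta=\max_i\|V_i\|^2$, where $V_i$ is the $i$-th row of $V$. A linear model with $d$ features and $r$ data points has this form, and $\delta\approx r/d$ when all features have comparable leverage. We write $\Delta_t=\ell(\theta_t)-\min\ell$.

The optimizer observes $g_t=\nabla\ell(\theta_t)+\xi_t$. The entries $\xi_{t,i}$ are i.i.d. with density $f(y)=s^{-1}f_0(y/s)$. We assume throughout that:

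- $f_0$ is even, positive and nonincreasing on $[0,\infty)$;
- $\log f_0$ has bounded first and second derivatives;
- $\int\log(1+|y|)f_0(y)\,dy<\infty$.

The *noise level* is $\rho=s/(LR)$ and the *score* is $S=-f'/f$. Our main example is Student noise, $f_0(y)\propto(1+y^2/\alpha)^{-(\alpha+1)/2}$, which is Cauchy noise for $\alpha=1$.

Independent heavy-tailed entries are the noise model of Ref. [6]. Small coherence makes noise dominate signal in each coordinate, as in the diffusion analysis of Adam [7].

If the entries had variance $s^2$, accelerated gradient descent would give error
$$O\big(LR^2(T^{-2}+\rho\sqrt{r/T})\big),\tag{1}$$
the classical optimal rate [8]. Ref. [9] studies momentum methods of this kind on quadratics.

### 2.2 The Adam-Style Family

We call a method **Adam-style with $K$ buffers** if $m_0^k=0$ and
$$m^k_t=\beta^k_t m^k_{t-1}+\gamma^k_t g_t,\qquad \theta_{t+1}=\theta_t-\sum_{k=1}^K P^k_t m^k_t .\tag{2}$$
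The scalars $\beta_t^k,\gamma_t^k\ge0$ and diagonal matrices $P_t^k\ge0$ are *arbitrary* measurable functions of the magnitudes $(|g_{j,i}|)_{j\le t,\,i\le d}$. These functions may depend on $T,L,R,d$ and the noise law.

This definition is modelled on the framework of Ref. [5]. It contains SGD with momentum, AdaGrad, RMSProp, Adam, AMSGrad and AdaBound with $K=1$, and NAdam and AdEMAMix with $K=2$. It allows any nonnegative learning rates, any schedules for the other hyperparameters, and clipping of the global gradient norm. We do not include weight decay or projections.

Earlier heavy-tail lower bounds concern particular members of this family [10, 11]. For example, Ref. [11] finds sharp nonconvex rates for Adam with fixed momentum, constant learning rate and $\nu=1-1/T$, under noise that may be asymmetric.

### 2.3 LaProp

For fixed $\nu\in[0,1)$ and $m_0=n_0=0$, consider
$$n_t=\nu n_{t-1}+(1-\nu)g_t^2,\qquad u_t=\frac{g_t}{\sqrt{n_t/(1-\nu^t)}},$$
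$$m_t=\mu_tm_{t-1}+(1-\mu_t)u_t,\qquad \theta_{t+1}=\theta_t-\lambda_tm_t-\lambda_t'u_t.\tag{3}$$
With $\lambda'_t=0$, this is LaProp with $\epsilon=0$ and the momentum bias correction absorbed into $\lambda_t$. With $\lambda'_t\ge0$, we call it the *Nesterov form*. It is the counterpart of NAdam. Unlike (2), it applies a diagonal factor *before* the gradient enters the buffer.

It is known that bounded nonlinearities can handle symmetric heavy-tailed noise [12], and that medians combined with clipping permit acceleration [13]. Our question is whether any magnitude-based normalization placed after the momentum can do the same.

## 3 Trade-off Between Acceleration and Robustness

This section is informal. We take $L=R=r=1$.

### 3.1 The Obstruction for Adam

A momentum window of length $N$ reduces the noiseless error to about $1/(NT)$. A sum of $N$ noise terms with tail index $\alpha<2$ has size $\rho N^{1/\alpha}$, so the effective noise per step is $\rho N^{1/\alpha-1/2}$. A preconditioner can shrink the sum, but it shrinks the signal equally. This suggests the error
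$$\frac1{NT}+\frac{\rho N^{1/\alpha-1/2}}{\sqrt T}.\tag{4}$$
Its minimum over $1\le N\le T$ is of order
$$\mathcal E(\rho):=\frac1{T^2}+\frac{\rho}{\sqrt T}+\Big(\frac{\rho^\alpha}{T}\Big)^{\frac{2}{\alpha+2}}.\tag{5}$$

A proof must exclude two ways around this argument. The preconditioner could select favourable windows. Also, irregular learning rates accelerate on quadratics without any momentum [14], at a cost in noise (see also Ref. [15]). We use the residual polynomial of the method, as in Ref. [16], and evaluate it at *negative* curvature, where all its terms have the same sign.

### 3.2 Advantage of Normalizing First

In LaProp, $|u_{t,i}|\le(1-\nu)^{-1/2}$, so the effective noise does not grow with the window. One can therefore let $\mu_t\to1$ with $\nu$ fixed. This is the region $\mu>\sqrt\nu$ in which Adam can be unstable [1, 17].

## 4 Mathematical Properties and Convergence Analysis

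The positive constants $c,C,T_0$ depend only on $f_0$, $\nu$ and $K$. For $\Lambda\ge1$ and $D>0$, define the failure event
$$\mathcal F(\Lambda,D)=\Big\{\max_{t\le T}\Delta_t>\Lambda LR^2\Big\}\cup\big\{\Delta_{T+1}\ge D\,LR^2\big\}.$$
We call its first part *blow-up*. Note that $\Delta_1\le LR^2/2$.

Our first property says that, at small coherence, only the signs of the gradient carry signal. It is a linearization in the style of Le Cam's local asymptotic theory.

Let $h_t=\nabla\ell(\theta_t)\mathbf 1\{\Delta_t\le\Lambda LR^2\}$. In the **sign model**, all magnitudes $y_{t,i}=|g_{t,i}|$ are drawn in advance, i.i.d. with the law of $|\xi_{1,1}|$. Given these and the earlier signs, the signs at step $t$ are independent and satisfy
$$\operatorname{sgn}g_{t,i}=h_{t,i}S(y_{t,i})+z_{t,i},\tag{6}$$
where $z_{t,i}$ has conditional mean zero.

**Proposition 1.** *Suppose $\Lambda\sqrt{\delta T}/\rho^2\le c$. Then $|h_{t,i}S(y_{t,i})|\le1/2$. For every optimizer and every $D$, the probabilities of $\mathcal F(\Lambda,D)$ in the true process and in the sign model differ by at most $C\Lambda\sqrt{\delta T}/\rho^2$.*

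Next, we give the rate of LaProp.

**Theorem 1** (Upper bound for LaProp). *Let $\nu\in[0,1)$, $\rho\le1$, $\omega\in(0,1)$ and $\delta\le c\,\omega^4\rho^4T^{-3}$. There are schedules, depending only on $T,L,R,r,\nu$ and $f$, such that with probability at least $1-\omega$,*
$$\max_{t\le T}\Delta_t\le\frac{CT}{\omega}LR^2\qquad\text{and}\qquad\Delta_{T+1}\le\frac C\omega LR^2\Big(\frac1{T^2}+\rho\sqrt{\frac rT}\Big).$$
*This holds (a) for LaProp when $F$ is quadratic, and (b) for its Nesterov form for every $F$ in section 2.1.*

Thus every fixed $\nu$ gives the rate (1). For $\nu=0$, the momentum schedule in (a) is $\mu_t=1-\frac{6t}{(t+1)(2t+1)}$.

Our main result is the lower bound. Let $v=d^{-1/2}(1,\dots,1)^\top$ and
$$\ell_\sigma(\theta)=\tfrac\sigma2(v^\top\theta)^2,\qquad\theta_1=Rv.$$
This problem has rank one and coherence $1/d$.

**Theorem 2** (Lower bound for the Adam-style family). *Let the noise be Student with $\alpha\in[1,2)$. Let $T\ge T_0$, $\rho\le\sqrt T$, $\Lambda\ge1$ and $d\ge T^5+\Lambda^2T^2\rho^{-4}$. For every Adam-style method with $K$ buffers, there is $\sigma\in(0,L]$ such that, on $\ell_\sigma$,*
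$$\Pr\Big[\mathcal F\Big(\Lambda,\frac{c\,\mathcal E(\rho)}{\log^{5/2}T}\Big)\Big]\ge\frac c{\log T}.$$

For Adam itself, the conclusion can be strengthened. Call a method *coordinatewise* if it runs the same scalar rule separately in every coordinate.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $\rho\le1$ and the method is coordinatewise. There is a quadratic of rank $r=\lceil C\log T\rceil$, dimension $rd$ and coherence $1/d$ on which $\mathcal F(\Lambda,c\,\mathcal E(\rho)\log^{-7/2}T)$ has probability at least $0.99$.*

*Suppose also that the rule does not depend on $d$ and its first $T$ updates are bounded. Then, for all sufficiently large $d$, there is such a quadratic on which*
$$\Pr\big[\Delta_{T+1}\ge c\,LR^2\,\mathcal E(\rho)\log^{-7/2}T\big]\ge0.98 .$$

The second statement has no blow-up alternative. It covers Adam with any $\nu\in(0,1)$ and any schedules $\mu_t,\lambda_t,\epsilon_t$ chosen independently of $d$.

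Finally, the exponent in Theorem 2 is exact.

**Theorem 3** (Upper bound for Adam). *Let the noise be Student with $\alpha\in[1,2)$ and let $F$ be quadratic. Let $\rho\le1$, $\omega\in(0,1)$ and $\delta\le c\,\omega^4\rho^4T^{-7}$. There are schedules $\mu_t,\nu_t,\lambda_t,\epsilon_t$, depending only on $T,L,R,r$ and $f$, for which Adam satisfies*
$$\Pr\big[\mathcal F\big(CT/\omega,\;C\,\mathcal E(\sqrt r\rho)/\omega\big)\big]\le\omega .$$

To compare the theorems, take $r=1$, $\rho=T^{-3/2}$, $\omega=\log^{-2}T$ and $\Lambda=CT/\omega$. Up to logarithms, the errors on the family $\ell_\sigma$, in units of $LR^2$, are as follows.

| Method | Tail index $\alpha$ | Cauchy noise |
|---|---|---|
| LaProp, any fixed $\nu$ (upper bound) | $T^{-2}$ | $T^{-2}$ |
| Best Adam-style method (matching bounds) | $T^{-(3\alpha+2)/(\alpha+2)}$ | $T^{-5/3}$ |

For large $T$, the separation holds once $d\ge T^{11}$, and the matching upper bound once $d\ge T^{14}$. We have not optimized these powers.

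## 5 Conclusion

On overparametrized quadratics with Student noise of tail index $\alpha\in[1,2)$, coupling momentum and adaptivity costs the third term of (5), up to logarithms. No choice of schedules or magnitude-based preconditioner removes this term without risking blow-up. Reversing the order does remove it.

The upper bounds rely on symmetric independent noise and very small coherence, so they do not predict the size of the effect in a given neural network. The lower bound does not cover preconditioners that depend on signs, such as those of Signum and Lion. It also does not cover coordinatewise clipping, which acts before the momentum as LaProp does.

## References

[1] L. Ziyin, Z. T. Wang, M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839.

[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] F. Patitucci, A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204.

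[4] K. Everett, S. Qiu. Optimizer memory schedules for outscaling the overtraining axis. arXiv:2609.04577.

[5] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[6] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[7] S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.

[8] G. Lan. An optimal method for stochastic composite optimization. Math. Program. 133, 2012.

[9] N. Flammarion, F. Bach. From averaging to acceleration, there is only a step-size. COLT, 2015.

[10] S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. ICML, 2025.

[11] R. Jin, H. Zhou, X. Bai, Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258.

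[12] D. Jakovetić et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. SIAM J. Optim. 33, 2023.

[13] N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. arXiv:2311.04161.

[14] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[15] The sample cost of long gradient steps. arXiv:2612.50733.

[16] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.

[17] D. Ferbach, C. Paquette, G. Gidel, K. Everett, E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298.

[18] W. K. Hayman. *Subharmonic Functions*, Vol. 2. Academic Press, 1989.

[19] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

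## A Mathematical Proofs

By rescaling, we take $L=R=1$, so that $s=\rho$. Write $x_t=V^\top\theta_t$ and $G=\sqrt{2\Lambda}$. Since $\|\nabla\ell(\theta_t)\|^2\le2\Delta_t$ and $h_t=VV^\top h_t$,
$$\|h_t\|\le G,\qquad\|h_t\|_\infty\le\sqrt\delta\,G .$$
Fix a constant $B$ with $|S|\le B/s$ and $|S'|\le B^2/s^2$.

### A.1 Proof of Proposition 1

Since $\delta\le1$, the assumption gives $B\sqrt\delta G/s\le1/2$. This proves the first claim.

The process driven by $g_t=h_t+\xi_t$ agrees with the true one up to and including the first blow-up time. The two therefore have the same failure event.

Given the past gradients, an entry of $h_t+\xi_t$ has density $f(y-h)$, where $h=h_{t,i}$. In the sign model its density is $q_h(y)=f(y)(1+hS(y))\ge f(y)/2$. Taylor's theorem and $f''=(S^2-S')f$ give
$$|f(y-h)-q_h(y)|\le e^{1/2}(Bh/s)^2f(y).$$
Hence $\mathrm{KL}(f(\cdot-h)\,\|\,q_h)\le\chi^2(f(\cdot-h)\,\|\,q_h)\le Ch^4/s^4$.

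We have $\sum_ih_{t,i}^4\le\delta G^4$. By the chain rule, the divergence between the two gradient histories is at most $CT\delta\Lambda^2/s^4$. Pinsker's inequality finishes the proof. ∎

From now on we work in the sign model. We will use the following bound. If $\Gamma$ is diagonal with i.i.d. entries of mean one bounded by $C$, then
$$\mathbb E\|V^\top(\Gamma-I)h_t\|^2\le G^2\,\mathbb E\Big\|\sum_i(\Gamma_i-1)V_iV_i^\top\Big\|_F^2\le CG^2\sum_i\|V_i\|^4\le C\delta rG^2.\tag{7}$$
No independence between $\Gamma$ and $h_t$ is needed.

### A.2 Proof of Theorem 1

Take $\Lambda=C_1T/\omega$, with $C_1$ chosen below. If the constant $c$ in the theorem is small enough in terms of $C_1$, then $T\delta G^2\le s^2$ and the error in Proposition 1 is at most $\omega/3$.

**Reduction to finite variance.** The numbers $|u_{t,i}|S(y_{t,i})$ depend only on the magnitudes. They are i.i.d. over $i$ and lie in $[0,C/s]$. Call their mean $\kappa_t$.

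We have $n_{t,i}/(1-\nu^t)\le\sum_{k<t}\nu^ky_{t-k,i}^2$. For independent magnitudes $y_0,y_1,\dots$, the sum $Z=\sum_{k\ge1}\nu^ky_k^2$ is almost surely finite, by the logarithmic moment and the Borel–Cantelli lemma. Therefore
$$\kappa_t\ge\mathbb E\frac{y_0S(y_0)}{\sqrt{y_0^2+Z}}\ge\frac cs .$$
By (6) and (7),
$$\hat g_t:=V^\top u_t/\kappa_t=V^\top h_t+b_t+\zeta_t,\qquad \mathbb E\|b_t\|^2\le\frac{Crs^2}T,\qquad\mathbb E\|\zeta_t\|^2\le Crs^2 .$$
Here $\zeta_t=\kappa_t^{-1}\sum_iV_i|u_{t,i}|z_{t,i}$ is a martingale difference.

We keep the sequences $b_t,\zeta_t$ and replace $V^\top h_t$ by $\nabla F(x_t)$ in the recursion for $x_t$. This changes nothing up to the first blow-up, so it preserves the failure event. Below, $x_t$ and $\Delta_t$ refer to this modified recursion.

For weights $c_j\ge0$, the choice $\mu_t=\sum_{j<t}c_j/\sum_{j\le t}c_j$, with $0/0=0$, makes $\sum_{j\le t}c_ju_j$ a nonnegative multiple of $m_t$. Both recursions below are therefore instances of (3). Put
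$$\eta=\min\{1/2,\;(rs^2T^3)^{-1/2}\}.$$

**(a) Quadratics.** Let $A$ be the Hessian of $F$ and use
$$x_{t+1}=x_t-\frac{\eta}{t(t+1)}\sum_{j\le t}j^2\hat g_j.\tag{8}$$
As in Ref. [9], set $X_t=t(x_t-x^*)$ and $X_0=0$. Then
$$X_{t+1}=(2-\eta A)X_t-X_{t-1}-\eta t(b_t+\zeta_t),$$
and hence
$$X_{t+1}=U_{t+1}X_1-\eta\sum_{j\le t}j\,U_{t+1-j}(b_j+\zeta_j).\tag{9}$$
On an eigenspace of $A$ with eigenvalue $\sigma$, we have $U_k=\sin(k\varphi)/\sin\varphi$, where $2-2\cos\varphi=\eta\sigma$. Since $\sin^2\varphi=\eta\sigma(1-\eta\sigma/4)$,
$$|U_k|\le k,\qquad\sigma U_k^2\le\frac4{3\eta}.\tag{10}$$
Using orthogonality for the $\zeta_j$ and the triangle inequality for the $b_j$, we get
$$\mathbb E\Delta_{t+1}\le C\min\{(t+1)^2,\eta^{-1}\}\big((t+1)^{-2}+\eta^2trs^2\big).$$
By the choice of $\eta$, this gives
$$\max_{t\le T}\mathbb E\Delta_t\le C,\qquad\mathbb E\Delta_{T+1}\le\frac C{\eta T^2}.\tag{11}$$

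**(b) Convex losses.** We use the standard Nesterov potential, as in Ref. [8]. Let $\tau_0=0$ and let $\tau_t>0$ solve $\tau_t^2=\tau_{t-1}^2+\tau_t$, so that $t/2\le\tau_t\le t$. Starting from $w_0=q_0=x_1$, put
$$x_t=(1-\tau_t^{-1})w_{t-1}+\tau_t^{-1}q_{t-1},\qquad w_t=x_t-\eta\hat g_t,\qquad q_t=q_{t-1}-\eta\tau_t\hat g_t .$$
Eliminating $w$ and $q$ gives
$$x_{t+1}=x_t-\eta\hat g_t-\frac\eta{\tau_{t+1}\tau_t^2}\sum_{j\le t}\tau_j\tau_{j-1}^2\hat g_j,$$
which has the form (3). At $t=T$ we omit the last term, so that $x_{T+1}=w_T$.

Write $F^*=F(x^*)$. Convexity and smoothness give
$$\tau_t^2(F(x_t)-F^*)\le\tau_{t-1}^2(F(w_{t-1})-F^*)+\tau_t\langle\nabla F(x_t),q_{t-1}-x^*\rangle,$$
$$F(w_t)\le F(x_t)-\eta\langle\nabla F(x_t),\hat g_t\rangle+\tfrac\eta4\|\hat g_t\|^2 .$$
Let $\Phi_t=\tau_t^2(F(w_t)-F^*)+\|q_t-x^*\|^2/(2\eta)$ and $e_t=b_t+\zeta_t$. Expanding $\|q_t-x^*\|^2$ and using $\langle e_t,\hat g_t\rangle-\frac14\|\hat g_t\|^2\le\|e_t\|^2$, we obtain
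$$\Phi_t\le\Phi_{t-1}-\tau_t\langle e_t,q_{t-1}-x^*\rangle+\eta\tau_t^2\|e_t\|^2 .$$
The $\zeta_t$ part of the middle term has mean zero. Its $b_t$ part is at most $\Phi_{t-1}/T+\eta T\tau_t^2\|b_t\|^2/2$. Thus
$$\mathbb E\Phi_t\le(1+1/T)\,\mathbb E\Phi_{t-1}+C\eta T^2rs^2,$$
so $\mathbb E\Phi_t\le C/\eta$ for $t\le T$. For $t\le T$, the point $x_t$ is a deterministic convex combination of the $q_j$, and (11) follows again.

In both cases, choose $C_1$ large and apply Markov's inequality to (11). Since $1/(\eta T^2)\le2T^{-2}+s\sqrt{r/T}$, Proposition 1 gives the theorem. ∎

### A.3 Proof of Theorem 2

Write $\operatorname{avg}_i=d^{-1}\sum_i$. For Student noise with $\alpha\in[1,2)$, we have $0\le yS(y)\le3$. Moreover, for $x\ge1$,
$$cx^{-\alpha}\le\Pr[y_{t,i}\ge sx]\le Cx^{-\alpha},\qquad\Pr[y_{t,i}\le s/x]\le C/x .$$

**Step 1: a linear system.** Condition on the magnitudes. Unrolling (2) gives
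$$\theta_{t+1,i}=\theta_{t,i}-\sum_{j\le t}a_i(j,t)\operatorname{sgn}g_{j,i},$$
$$a_i(j,t)=y_{j,i}\sum_kP^k_{t,i}\,\gamma_j^k\prod_{j<l\le t}\beta^k_l\;\ge0 .$$
These coefficients are now fixed, and they do not depend on $\sigma$. By (6), until blow-up,
$$x_{t+1}=x_t-\sigma\sum_{j\le t}k(j,t)x_j-\frac1{\sqrt d}\sum_i\sum_{j\le t}a_i(j,t)z_{j,i},\tag{12}$$
where $k(j,t)=\operatorname{avg}_ia_i(j,t)S(y_{j,i})\ge0$. We continue $x_t$ by (12) after blow-up, which preserves the failure event.

Let $p_\tau(\sigma)$ be the value at time $T+1$ of the noiseless solution with $x_\tau=1$ and $x_j=0$ for $j<\tau$. Iterating (12) gives
$$p_\tau(\sigma)=1+\sum_{n\ge1}(-\sigma)^n\sum_{\tau\le j_1\le t_1<j_2\le\dots<j_n\le t_n\le T}\;\prod_{l=1}^nk(j_l,t_l).\tag{13}$$
The inner sum runs over families of disjoint intervals. In particular, $p:=p_1$ has degree at most $T$, and $p(-\sigma)$ has nonnegative coefficients.

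By linearity,
$$x_{T+1}=p(\sigma)-\frac1{\sqrt d}\sum_{i,j}\Big(\sum_{t\ge j}p_{t+1}(\sigma)a_i(j,t)\Big)z_{j,i}.$$
Define
$$\Xi(\sigma)=p(\sigma)^2+\operatorname{avg}_i\sum_j\Big(\sum_{t\ge j}p_{t+1}(\sigma)a_i(j,t)\Big)^2,$$
and call $\sigma$ *hard* if $\Xi(\sigma)\ge1/4$.

In lexicographic order, the $z_{j,i}$ are bounded martingale differences with conditional variance at least $3/4$. Hence $\mathbb Ex_{T+1}^2\ge\frac34\Xi$, and Azuma's inequality gives $\mathbb Ex_{T+1}^4\le C\Xi^2$. By the Paley–Zygmund inequality,
$$\sigma\text{ hard}\ \Longrightarrow\ \Pr\big[x_{T+1}^2\ge3/32\mid\text{magnitudes}\big]\ge c.\tag{14}$$
It remains to show that hard curvatures are common.

**Step 2: a bound at negative curvature.** The next lemma is a polynomial version of the classical estimates of Milloux–Schmidt and Beurling [18]. We give a direct proof.

**Lemma 1.** *Let $0<\sigma_0\le1/4$ and $E=\{\sigma\in[\sigma_0,1]:|p(\sigma)|>1\}$. If $\int_Ed\sigma/\sigma\le1/4$, then $\log p(-\sigma)\le8T\sqrt\sigma$ for all $\sigma\ge\sigma_0$.*

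*Proof.* The Remez inequality [19] implies that a real polynomial of degree at most $T$ satisfies
$$\sup_I|p|\le(4|I|/|E'|)^T\sup_{E'}|p|$$
for any interval $I$ and any subset $E'\subset I$ of positive measure. Here $|p|\le1$ on a subset of $[-1,1]$ of measure at least $1/2$. So $p(-1)\le16^T$, and $|p(x)|\le p(-x)\le(16x)^T$ for $x\ge1$.

Let $Q=\sup_{\sigma\ge\sigma_0}\sigma^{-1/2}\log p(-\sigma)$, which is finite. Poisson's inequality for the polynomial $p(z^2)$ in the upper half-plane, at $z=i\sqrt\sigma$, gives
$$\frac{\log p(-\sigma)}{\sqrt\sigma}\le\frac1\pi\int_0^\infty\frac{\log^+|p(x)|}{\sqrt x\,(x+\sigma)}\,dx .$$
For $\sigma\ge\sigma_0$, we bound the right side on three sets.

- On $[0,\sigma_0]$, the numerator is at most $Q\sqrt{\sigma_0}$. The contribution is at most $Q/2$.
- On $E$, the numerator is at most $Q\sqrt x$. The contribution is at most $Q/(4\pi)$.
- On $[1,\infty)$, the contribution is at most $T(2\log16+4)/\pi<3.1T$.

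The integrand vanishes elsewhere. Hence $Q\le0.58Q+3.1T$, so $Q\le8T$. ∎

**Step 3: signal against noise.** Define the total gain and the noise energy of the gradients observed from time $\tau$ on:
$$M_\tau=\sum_{\tau\le j\le t\le T}k(j,t),\qquad W_{\tau,i}=\sum_{j\ge\tau}\Big(\sum_{t\ge j}a_i(j,t)\Big)^2,\qquad W_\tau=\operatorname{avg}_iW_{\tau,i}.$$
By Cauchy–Schwarz,
$$\sum_{\tau\le j\le t\le T}a_i(j,t)S(y_{j,i})\le\frac Bs\sqrt{TW_{\tau,i}} .\tag{15}$$

Let $k_0=\lceil C_0\log T\rceil$, with $C_0$ a large constant. Let $\mathcal G$ be the event that both of the following hold.

- **(G1)** For every set $J\subset\{1,\dots,T\}$ with $|J|\ge k_0$, all but a fraction $T^{-4}$ of the coordinates satisfy $\max_{j\in J}y_{j,i}\ge s(|J|/k_0)^{1/\alpha}$.
- **(G2)** All but a fraction $1/(2T)$ of the coordinates satisfy $sT^{-3}\le y_{j,i}\le sT^3$ for all $j$.

For a given $J$, a coordinate fails the inequality in (G1) with probability at most $(1-ck_0/|J|)^{|J|}\le T^{-5}$. By the Chernoff bound and $d\ge T^5$, (G1) fails with probability at most $2^T(e/T)^{d/T^4}\le(2e/T)^T$.

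A coordinate fails the inequalities in (G2) with probability at most $CT^{-2}$. By Markov's inequality, (G2) fails with probability at most $C/T$. Thus $\Pr[\mathcal G]\ge1/2$ for $T\ge T_0$.

**Lemma 2.** *On $\mathcal G$, for every $\tau$ there are integer intervals $I_l\subset[1,T]$ and numbers $\pi_l\ge0$ with the following properties.*

1. *Intervals whose indices have the same parity are disjoint.*
2. *$\pi_l\le\sum_{[j,t]\subset I_l}k(j,t)$.*
3. *$\sum_l\pi_l^2\,|I_l|^{2/\alpha-2}\le Cs^{-2}W_\tau\log^5T$.*
4. *$M_\tau/K\le\sum_l\pi_l+Cs^{-1}\sqrt{W_\tau}$.*

*Proof.* Keep only a buffer that contributes at least $M_\tau/K$ to $M_\tau$, and set its $\gamma_j$ to zero for $j<\tau$. This only decreases $a_i$, $k$ and $W_{\tau,i}$.

*Blocks.* Start a new *run* whenever $\beta_t=0$. Within a run, the product of the $\beta$'s factors into a function of $t$ and a function of $j$. After absorbing the first into $P_{t,i}$, we have
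$$a_i(j,t)=P_{t,i}\,c_j\,y_{j,i}$$
for $j\le t$ in the same run, and $a_i(j,t)=0$ otherwise. The weights $c_j\ge0$ do not depend on $i$. With $j$ restricted to the run of $t$, put
$$C_t=\sum_{j\le t}c_j,\qquad Y_{t,i}=\max_{j\le t}c_jy_{j,i}.$$
Times with $C_t=0$ contribute nothing. Split the other times into consecutive blocks $J_1,J_2,\dots$, namely the maximal intervals within a run on which $\lfloor\log C_t/\log T^5\rfloor$ is constant.

Let $I_l=J_{l-1}\cup J_l$ if these two blocks are in the same run, and $I_l=J_l$ otherwise. Property 1 follows. For $t\in J_l$, the weights in its run that precede $I_l$ sum to at most $T^{-5}C_t$.

*Regular coordinates.* For $t\in J_l$, sort $I_l\cap[1,t]$ by decreasing weight and consider the initial segments of length at least $k_0$. Over all $t$ there are at most $T^2$ such sets. Call a coordinate *regular* if it satisfies the inequality in (G1) for all of them and also satisfies those in (G2). At most a fraction $1/T$ of the coordinates are irregular. The sets may depend on the magnitudes, which is harmless because (G1) holds for all sets at once.

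Fix a regular $i$. Then
$$sT^{-4}C_t\le Y_{t,i}\le sT^3C_t.\tag{16}$$
On a block, $Y_{t,i}$ is therefore nondecreasing and varies by a factor of at most $T^{12}$. Split each block into at most $C\log T$ groups on which $\lfloor\log_2Y_{t,i}\rfloor$ is constant.

If $j$ attains the maximum defining $Y_{t,i}$ at the first time of a group, then
$$\sum_{t\in\text{group}}P_{t,i}Y_{t,i}\le2\sum_{t\in\text{group}}a_i(j,t).$$
The groups are disjoint and $a_i\ge0$. So the squares of the right sides, summed over all groups in all blocks, total at most $4W_{\tau,i}$. With $D_{l,i}=\sum_{t\in J_l}P_{t,i}Y_{t,i}$, Cauchy–Schwarz gives
$$\sum_lD_{l,i}^2\le C\,W_{\tau,i}\log T.\tag{17}$$

Now fix $t\in J_l$, and let $j$ have the $n$-th largest weight in $I_l\cap[1,t]$. If $n<k_0$, then $c_jy_{j,i}S(y_{j,i})\le BY_{t,i}/s$. If $n\ge k_0$, regularity gives $Y_{t,i}\ge c_js(n/k_0)^{1/\alpha}$, so
$$c_jy_{j,i}S(y_{j,i})\le3(k_0/n)^{1/\alpha}Y_{t,i}/s.$$
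Summing over $n$ and then over $t$, we find
$$\pi_{l,i}:=\sum_{t\in J_l}\;\sum_{j\in I_l,\,j\le t}a_i(j,t)S(y_{j,i})\le\frac{C\log^2T}s\,|I_l|^{1-1/\alpha}D_{l,i}.$$
Set $\pi_{l,i}=0$ for irregular $i$, and let $\pi_l=\operatorname{avg}_i\pi_{l,i}$. Property 2 is immediate. Property 3 follows from (17) and Jensen's inequality.

*The omitted terms.* For a regular $i$, consider the pairs with $t\in J_l$ and $j$ preceding $I_l$. By (16) and (17), they contribute at most
$$3T^{-5}\sum_tP_{t,i}C_t\le\frac3{sT}\sum_lD_{l,i}\le\frac Cs\sqrt{W_{\tau,i}} .$$
By (15) and Cauchy–Schwarz, the irregular coordinates contribute at most $B\sqrt{W_\tau}/s$ to the average. This proves property 4. ∎

**Step 4: hard curvatures are common.** Fix $\sigma_0\in(0,1/4]$ and magnitudes in $\mathcal G$. Suppose that
$$\sigma_0\text{ is not hard}\qquad\text{and}\qquad\int_{\sigma_0}^1\mathbf 1\{\sigma\text{ hard}\}\frac{d\sigma}\sigma\le\frac14.\tag{18}$$
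We show that $\sigma_0\ge c\,\mathcal E(s)\log^{-5/2}T$. Every $\sigma$ with $|p(\sigma)|>1$ is hard, so Lemma 1 applies.

By (13), $|p_\tau(\sigma_0)-1|\le e^{\sigma_0M_\tau}-1$. Thus $p_\tau(\sigma_0)>1/2$ whenever $M_\tau\le1/(4\sigma_0)$. Since $\sigma_0$ is not hard, $M_1>1/(4\sigma_0)$.

Let $\tau$ be the last index with $M_\tau>1/(4\sigma_0)$. Then $p_{t+1}(\sigma_0)>1/2$ for all $t\ge\tau$, so $W_\tau/4\le\Xi(\sigma_0)<1/4$. We have obtained
$$M_\tau>\frac1{4\sigma_0},\qquad W_\tau<1 .$$
Lemma 1 gives $5/4\le1+\sigma_0M_1\le p(-\sigma_0)\le e^{8T\sqrt{\sigma_0}}$, and (15) gives $M_\tau\le B\sqrt T/s$. Hence
$$\sigma_0\ge\frac1{1600\,T^2},\qquad\sigma_0\ge\frac s{4B\sqrt T}.\tag{19}$$
These account for the first two terms of $\mathcal E(s)$.

For the third term, put $w=192KT\sigma_0$. If $w>1$, then $\sigma_0\ge c/T$. Together with (19), this gives
$$(s^\alpha/T)^{\frac2{\alpha+2}}=T^{-1}(s\sqrt T)^{\frac{2\alpha}{\alpha+2}}\le T^{-1}+sT^{-1/2}\le C\sigma_0 .$$

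Now suppose $w\le1$. By (19), $w^2\ge\sigma_0$ and $Tw\ge1/9$. By (13) and properties 1 and 2 of Lemma 2, the product of $1+w^2\pi_l$ over either parity is at most $p(-w^2)$. Lemma 1 therefore gives
$$\sum_l\min\{w^2\pi_l,1\}\le\frac1{\log2}\sum_l\log(1+w^2\pi_l)\le24Tw .$$
The terms with $w^2\pi_l\le1$ thus have $\sum\pi_l\le24T/w$.

There are at most $24Tw$ other terms, and their intervals have total length at most $2T$. By Hölder's inequality, these terms satisfy
$$\sum|I_l|^{2-2/\alpha}\le(2T)^{2-2/\alpha}(24Tw)^{2/\alpha-1}\le CTw^{2/\alpha-1}.$$
Apply Cauchy–Schwarz with property 3 to these terms, and then use property 4. We obtain
$$\frac1{4K\sigma_0}\le\frac{24T}w+\frac{C\log^{5/2}T}s\sqrt T\,w^{1/\alpha-1/2}.$$
The remainder $C/s$ has been absorbed, because $Tw^{2/\alpha-1}\ge Tw\ge1/9$.

The first term on the right equals $1/(8K\sigma_0)$. Rearranging gives
$$s\le C\,T^{1/\alpha}\sigma_0^{1/\alpha+1/2}\log^{5/2}T .$$
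Since $1/\alpha+1/2>1$, it follows that $\sigma_0\ge c\,(s^\alpha/T)^{2/(\alpha+2)}\log^{-5/2}T$, as required.

**Step 5: choosing the curvature.** Take $\sigma_0=c_1\mathcal E(s)\log^{-5/2}T$. Since $\mathcal E(s)\le3$, we may choose $c_1$ so small that $\sigma_0\le1/4$ and Step 4 rules out (18) on $\mathcal G$.

Draw $\sigma$ independently of the magnitudes. With probability $1/2$ let $\sigma=\sigma_0$, and otherwise let $\log\sigma$ be uniform on $[\log\sigma_0,0]$. For all magnitudes in $\mathcal G$, this $\sigma$ is hard with probability at least
$$\frac1{8\log(1/\sigma_0)}\ge\frac c{\log T}.$$
By (14) and Fubini's theorem, some fixed $\sigma\in[\sigma_0,1]$ gives $\mathcal F(\Lambda,3\sigma_0/64)$ probability at least $c/\log T$ in the sign model.

The assumption on $d$ gives $\Lambda\sqrt{\delta T}/s^2\le T^{-1/2}$. For $T\ge T_0$, Proposition 1 transfers the bound to the true process. ∎

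### A.4 Proof of Corollary 1

Apply Theorem 2 to one block of $d$ coordinates, with radius $1/\sqrt r$ and blow-up parameter $r\Lambda$. The noise level becomes $\sqrt r\rho\le\sqrt T$, and the condition on $d$ is unchanged.

Now add $r$ copies of the resulting loss on disjoint blocks. The blocks evolve independently, so at least one fails with probability at least $1-(1-c/\log T)^r\ge0.99$. The losses of the blocks add and $\mathcal E$ is increasing. This proves the first statement.

For the second, let $U$ bound the updates. Taking all signs positive shows that $\sum_ja_i(j,t)\le U$. In (12), we then have $\sum_jk(j,t)\le BU/s$, and the noise term has second moment at most $U^2$. Hence $\max_{t\le T}\mathbb Ex_t^2$ has a bound independent of $d$, $\sigma$ and $\Lambda$.

Choose $\Lambda$ large, and then $d$ large. Markov's inequality and Proposition 1 make the probability of blow-up at most $0.01$. ∎

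Adam with $\nu\in(0,1)$ has bounded updates over a finite horizon, since $n_t\ge(1-\nu)\nu^Tg_j^2$ for $j\le t\le T$.

### A.5 Proof of Theorem 3

Take $\Lambda=C_1T/\omega$ as in A.2. The assumption now gives $\delta T^6G^2\le s^2$.

**The schedule.** Run $E=\lfloor T/N\rfloor$ epochs of $N\le T$ steps, followed by steps with zero learning rate. Let $H=sN^{1/\alpha}$ and $s_N=sN^{1/\alpha-1/2}$. With $t=1,\dots,N$ counted within an epoch, put
$$D_{t,i}=\Big(1+H^{-1}\sqrt{\textstyle\sum_{j\le t}y_{j,i}^2}\Big)^{-1},\qquad\kappa_t=\mathbb E[D_{t,i}\,y_{1,i}S(y_{1,i})],\qquad P_{t,i}=\frac{D_{t,i}}{\kappa_t}.$$
The update is
$$\theta_{t+1}=\theta_t-\frac\eta{t(t+1)}P_t\sum_{j\le t}j^2g_j,\qquad\eta=\min\Big\{1,\frac1{Ns_N\sqrt{rT}}\Big\}.$$
This is Adam, $\theta_{t+1}=\theta_t-\lambda_tm_t/(\sqrt{n_t}+\epsilon_t)$, with
$$\mu_t=1-\frac{6t}{(t+1)(2t+1)},\qquad\nu_t=1-\frac1t,\qquad\epsilon_t=\frac H{\sqrt t},\qquad\lambda_t=\frac{\eta(2t+1)\epsilon_t}{6\kappa_t}.$$
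Since $\mu_1=\nu_1=0$, both buffers restart in each epoch.

The tail bound gives $\mathbb E\min(y_{j,i},xH)^2\le Cx^{2-\alpha}s_N^2$ for $x\ge1$. As $Ns_N^2=H^2$, truncation and Markov's inequality give
$$\Pr\Big[\sum_{2\le j\le N}y_{j,i}^2>x^2H^2\Big]\le Cx^{-\alpha}.$$
This sum is independent of $y_{1,i}$, so $\kappa_t\ge c$.

Both $D_{t,i}$ and $\kappa_t$ are nonincreasing in $t$. Therefore
$$y_{j,i}\Big(P_{j,i}+\sum_{j<t\le N}|P_{t,i}-P_{t-1,i}|\Big)\le Cy_{j,i}D_{j,i}\le C\min(y_{j,i},H).\tag{20}$$

By exchangeability, $P_{t,i}y_{j,i}S(y_{j,i})$ has mean one for every $j\le t$. Apply (6) and (7), and continue the recursion linearly after blow-up. We get
$$x_{t+1}=x_t-\frac\eta{t(t+1)}\Big(\sum_{j\le t}j^2A(x_j-x^*)+b_t+\zeta_t\Big),$$
where
$$\mathbb E\|b_t\|^2\le Ct^6\delta rG^2,\qquad\zeta_t=\sum_iV_iP_{t,i}\sum_{j\le t}j^2y_{j,i}z_{j,i}.$$
Formula (9) holds within each epoch, with $j(b_j+\zeta_j)$ replaced by $(b_j-b_{j-1}+\zeta_j-\zeta_{j-1})/j$ and $b_0=\zeta_0=0$.

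**Contraction.** Consider an eigenvalue $\sigma>0$ of $A$. Put $m=N+1$ and $\chi=\min\{1,m^2\eta\sigma\}$. One epoch multiplies the initial error by
$$\frac{U_m}m=\frac1m\sum_{k=0}^{m-1}\cos\big((m-1-2k)\varphi\big).$$
If $m\varphi\le\pi$, this lies in $[0,1-cm^2\varphi^2]$. Otherwise its modulus is at most $1/(m\sin\varphi)\le1/2$. Since $\varphi^2\ge\eta\sigma$, in both cases $|U_m/m|\le1-c\chi$. By (10),
$$\sigma(U_m/m)^{2E}\le\frac{C\chi e^{-c\chi E}}{\eta m^2}\le\frac C{\eta NT}.$$

**Noise.** Let $\bar U=\max_{k\le m}|U_k|$. By (10), $\bar U\le m$ and $\bar U^2\le C\chi/(\eta\sigma)$. By (20), the noise generated in one epoch has variance at most $C\eta^2\bar U^2Ns_N^2$ in this eigendirection, at every time in the epoch.

The contributions of different epochs are orthogonal, and each contracts by $1-c\chi$ per epoch. At any time, $\sigma$ times the total variance is therefore at most
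$$C\min\{\eta Ns_N^2,\;\eta^2N^2Ts_N^2\}.$$

**Perturbation.** Since $|U_k|\le k$, the terms $b_t$ from all epochs move the iterate by at most $C\eta T^3\sqrt{\delta r}\,G\le C\eta\sqrt r\,s$ in $L^2$.

Summing over the eigendirections gives $\mathbb E\Delta_t\le C$ at all times, and
$$\mathbb E\Delta_{T+1}\le C\Big(\frac1{\eta NT}+\eta Nrs_N^2\Big)\le C\Big(\frac1{NT}+\frac{\sqrt r\,s\,N^{1/\alpha-1/2}}{\sqrt T}\Big).$$
For $N=\min\{T,\lceil(s\sqrt{rT})^{-2\alpha/(\alpha+2)}\rceil\}$, the right side is at most $C\mathcal E(\sqrt r\,s)$. Markov's inequality and Proposition 1 finish the proof as in A.2. ∎
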